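# Zero-error consensus on broadcast networks of unknown size: near-linear bandwidth costs three diameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how soon the agents of a synchronous local-broadcast network can decide on a function of all their inputs when the total number of bits sent per round, the *bandwidth*, is limited. The agents know only a polynomial bound on their number $n$ and must never decide wrongly. On a network of diameter $D$, flooding takes $D+1$ rounds with roughly quadratic bandwidth. For sums, maxima and similar functions of short values, the classical echo algorithm takes $3D+2$ rounds with bandwidth $O(n\log n)$. We prove that its factor 3 cannot be avoided. For every fixed $D\ge 8$, all large $n$ and every consensus function, deciding within $3D-16$ rounds requires bandwidth above $n^{1+1/(D-1)^2}$. The bound holds on almost all networks drawn from an Erdős–Rényi distribution, and it places no limit on the size of individual messages. Conversely, for every $\delta>0$ there is an $\varepsilon>0$ such that a zero-error randomized algorithm computes sums, maxima and similar functions with bandwidth $O(n^{1+\delta})$ in $(3-\varepsilon)D+6$ rounds, with high probability.

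## I. Introduction

In the generalized consensus problem, every agent of a network must output a function of the initial values of all agents. Averaging, voting and finding a maximum are examples. Rossi and Pavone [1] proposed to measure the cost of this task by its *bandwidth complexity*, the peak total rate at which the agents transmit. They showed that this complexity is $\Theta(n\log n+b)$ for hierarchically computable functions of $b$-bit values, when messages carry identifiers. They also analyzed an algorithm that interpolates between a slow, bandwidth-optimal scheme and time-optimal flooding. Their lower bound does not grow as the time limit tightens, so it leaves open whether speed really has to be paid for in bandwidth.

Up to constant factors in time, it does not. The echo technique [2], [3] sends a wave out from a root, gathers the values back, and broadcasts the result. This takes about $3D$ rounds with short messages. For leader election, $O(D)$ rounds suffice [4], $\Omega(D)$ are necessary [5], and $O(D+\log n)$ suffice with constant-size messages [6]. For short values, the whole trade-off therefore lies between $D$ and about $3D$ rounds. Directed networks behave differently [7].

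Less is known inside this window. On a known graph, linear iterations cannot always compute an average in exactly $D$ steps [8]. On an unknown graph, the time at which the last agent decides is an estimate of the diameter. Hardness of approximating the diameter [9], [10] thus rules out leading constants below $11/6$ when every message is short. That argument cannot go beyond 2, because one breadth-first search approximates the diameter within a factor of 2. We know of no earlier lower bound with a leading constant above 2 in the present model, even for short messages.

*Motivation*: If consensus runs inside a control loop, a factor of three in its duration is a factor of three in the delay of the loop. Flooding avoids this delay but may use $n$ times more spectrum. One might hope to overlap the three passes of the echo algorithm, for example by coding, by using several roots, or by letting a few agents send very long messages. We show that, at near-linear bandwidth and in the worst case, no error-free scheme saves more than a constant number of rounds.

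*Statement of contributions*: Our results concern algorithms that never decide wrongly and that know the network size only up to a polynomial.

First, we prove a time–bandwidth lower bound for every consensus function and every fixed diameter $D\ge8$ (Theorem III.1). At near-linear bandwidth it matches the echo algorithm up to an additive constant. It is an average-case bound over random graphs, a direction raised in [1].

Second, we give a tunable algorithm that lowers the leading constant using any polynomial surplus of bandwidth (Theorem V.1).

The table summarizes the situation for hierarchically computable functions with $b=O(\log n)$.

| Rounds | Bandwidth | Source |
|---|---|---|
| $D+1$ | $O(n^2\log n)$ suffices | flooding |
| $(3-(24h)^{-h})D+6$, with high probability | $O(n^{1+6/h}\log^4 n)$ suffices | Theorem V.1 |
| $3D-16$, for fixed $D\ge 8$ | more than $n^{1+1/(D-1)^2}$ is necessary | Corollary III.2 |
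| $3D+2$ | $O(n\log n)$ suffices | echo |

A main difficulty in the lower bound is that every edge is seen by both of its endpoints. This is a known obstacle even for one-round deterministic protocols [11], [12]. We use density-restoring restrictions from communication complexity [13] and the spread lemma [14], [15]. Defeating termination by splicing networks together is an old idea [16]. The new step is a rewiring of the network that is exactly consistent at both ends of every edge (Lemmas III.6–III.8).

*Organization*: Section II defines the model. Section III proves the lower bound, and Section IV shows that it is tight at near-linear bandwidth. Section V presents the tunable algorithm. Section VI discusses limitations.

## II. Problem setup

### A. Agent model

Each agent has a distinct identifier (UID) in $\{1,\dots,N\}$ and a $b$-bit initial value. It knows $N$ and the UIDs of its neighbors. Local computation is unrestricted, and agents may use private or shared random bits.

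### B. Network model

A network is a static, connected, undirected graph whose nodes are identified with their UIDs. Its number of nodes $n$ satisfies $n\le N\le n^3$. The agents are told neither $n$ nor the diameter $D$.

### C. Model of communication

All agents start together and proceed in rounds. In each round, each agent broadcasts a bit string, possibly empty. It then receives the strings of its neighbors, labeled by sender. Such executions are among those allowed by the asynchronous model of [1].

### D. Bandwidth complexity measure

The bandwidth of a round is the total length of the strings broadcast in it. Each string counts once, however many agents hear it. The bandwidth complexity of an algorithm is the maximum over rounds, executions and $n$-node networks. This is the measure of [1] with unit delivery time.

### E. Model of computation

A *consensus function* $f$ is defined for every number of agents. We require a value $x^*$ such that, when all initial values equal $x^*$, any single agent can change $f$ by changing its own value. This is weaker than the condition in [1]. It covers sum, mean, maximum and OR.

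As in [1], $f$ is *hierarchically computable* if $f(x)=x_1*\cdots*x_n$ for a commutative and associative operation $*$ whose partial results have $O(b)$ bits.

An agent *decides* by irrevocably outputting a value. An algorithm is *zero-error* if every decision equals $f(x)$, for all networks, inputs and random bits. Correct deterministic algorithms are zero-error.

**Lemma II.1.** *Suppose that all initial values equal $x^*$ and that, under a zero-error algorithm, agent $v$ decides by the end of round $T$. Then every agent is within distance $T$ of $v$.*

*Proof.* A farther agent could change $f$ without affecting anything that $v$ receives in the first $T$ rounds. ∎

### F. Nomenclature

We write $\mathcal N_G(u)$ for the set of neighbors of $u$ in $G$. We write $B_G(u,r)$ for the ball of radius $r$ around $u$, and use the same notation for balls around sets.

An *$s$-random* subset contains each element independently with probability $s$. A random set $S$ is *$s$-spread* if $\Pr[R\subseteq S]\le s^{|R|}$ for every fixed set $R$. A family of sets *shatters* $O$ if every subset of $O$ equals $S\cap O$ for some member $S$.

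## III. A lower bound on time under limited bandwidth

**Theorem III.1 (Time–bandwidth trade-off).** *Fix an integer $D\ge8$ and a real $0<\eta<1$. Put*
$$q=n^{1/(D-1)},\qquad T=D-9+\left\lceil\frac{2(D-3)}{1+\eta}\right\rceil .$$
*Let $N=n^3$ and choose a set $V$ of $n$ UIDs uniformly at random. Join each pair independently with probability $q/n$, and give every agent the value $x^*$.*

*For every zero-error algorithm for a consensus function, with probability $1-o(1)$ as $n\to\infty$, the network has diameter $D$ and at least one of the following holds:*

1. *one of the first $T$ rounds has bandwidth greater than $nq^{\eta}$;*
2. *fewer than $n/\sqrt q$ agents have decided by the end of round $T$.*

Taking $\eta=1/(D-1)$ gives $T=3D-16$, and hence the following.

**Corollary III.2.** *For every fixed $D\ge8$ and all large $n$, no zero-error consensus algorithm with bandwidth at most $n^{1+1/(D-1)^2}$ makes all agents decide within $3D-16$ rounds, with probability at least $1/2$, on every $n$-node network of diameter $D$.*

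We outline the proof for small $\eta$. The broadcasts pin down only about $n$ edges. Along those edges, balls grow by a factor of about $\sqrt q$ per hop, whereas in the network they grow by $q$. We rewire the other edges so that they add almost no growth around a deciding agent $v$. Most agents are then about $2D$ hops from $v$. To those agents we attach new ones, whose presence goes unnoticed for about $D$ rounds. No warning reaches $v$ before about round $3D$, which contradicts Lemma II.1.

### A. Parameters and known tools

Our estimates are uniform over algorithms. We may therefore fix all random bits and treat the algorithm as deterministic. All initial values in this section equal $x^*$, $n$ is large, and implied constants may depend on $D$ and $\eta$. Put
$$k=D-1,\qquad p=q/n,\qquad \beta=q^\eta,\qquad t=k-6,\qquad J=T-t,$$
$$\lambda=\lceil\ln^3n\rceil,\qquad \Lambda=\lceil\lambda\sqrt{q\beta}\,\rceil .$$
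Then $n=q^k$, $t\ge1$ and $J\ge1$. Moreover,
$$(J+1)(1+\eta)/2<k-2. \tag{1}$$

Let $\mu$ be the law of the random graph on a given set $V$. We use three known results.

**Fact 1** ([17], and [18, Theorem 5.2]). *There is a constant $K_0$ such that, with probability $1-o(1)$, a graph $G\sim\mu$ is* typical, *meaning that:*

- *it has diameter $k+1$ and is 2-connected;*
- *all its degrees lie in $[q/2,2q]$;*
- *its adjacency matrix satisfies $\|A_G-p\mathbf 1\mathbf 1^{\mathsf T}\|\le K_0\sqrt q$ in spectral norm.*

**Fact 2** (Spread lemma [15]). *Let $S$ be an $s$-spread random subset of a set with at most $2n$ elements. If $\lambda s/100\le s'\le1$, then an $s'$-random set contains a possible value of $S$ with probability at least $0.9$.*

Indeed, by [15, Theorems 1.1 and 1.6], density $O(s\log n)$ gives probability at least $1/2$. The union of four independent samples gives the stated form.

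**Fact 3** (Sauer–Shelah [19]). *A family of $z\ge1$ distinct subsets of a set with fewer than $n$ elements shatters a set of size at least $\log_2z/\log_2n$.*

The first lemma is the source of the growth rate $\sqrt q$. Its passage from edge counts to a norm is standard; see [20].

**Lemma III.3 (Sparse subgraphs grow slowly).** *Let $C$ be a spanning subgraph of a typical graph, with at most $n\beta\ln n$ edges. For each $r\ge1$, at most $n/q$ nodes $u$ have $|B_C(u,r)|>\Lambda^{r+1}$.*

*Proof.* For node sets $X,Y$,
$$\mathbf 1_X^{\mathsf T}A_C\mathbf 1_Y\le\min\Big\{2n\beta\ln n,\;p|X||Y|+K_0\sqrt{q|X||Y|}\Big\}\le\theta\sqrt{|X||Y|},$$
where $\theta=\sqrt{2q\beta\ln n}+K_0\sqrt q$. Here we used $\min\{a,a'+a''\}\le\sqrt{aa'}+a''$.

Let $x$ be a nonnegative unit eigenvector of $A_C$ for its largest eigenvalue. Order the coordinates so that $x_1\ge\dots\ge x_n$, and put $x_{n+1}=0$. Then $x=\sum_i(x_i-x_{i+1})\mathbf 1_{\{1,\dots,i\}}$, so
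$$\|A_C\|\le\theta\Big(\sum_i(x_i-x_{i+1})\sqrt i\Big)^2\le\theta\Big(\sum_i\frac{x_i}{\sqrt i}\Big)^2\le\theta(1+\ln n)\le\Lambda-1 .$$
Since $|B_C(u,r)|\le((I+A_C)^r\mathbf 1)_u$, we get $\sum_u|B_C(u,r)|^2\le n\Lambda^{2r}$. At most $n/\Lambda^2\le n/q$ terms of this sum exceed $\Lambda^{2r+2}$. ∎

### B. Choice of the identifiers

A *record* $\sigma$ consists of a UID $w$, a set $K$ of at most $2q$ other UIDs, and a list of $t$ strings for each member of $K\cup\{w\}$. Each list has total length at most $q^3$.

A *stub* for $\sigma$ is a connected graph $H$ on at most $n$ UIDs that contains $w$, avoids $K$, and has two properties.

- **(S1)** Run the algorithm on $H$, giving $w$ the extra neighbors $K$, which broadcast their recorded strings. Then $w$ broadcasts its recorded strings in rounds $1,\dots,t$.
- **(S2)** If $|K|<q/2$, some node of $H$ is at distance greater than $t$ from $w$.

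Call $\sigma$ *blocked* if some set of at most $n^2$ UIDs meets $H-w$ for every stub $H$ for $\sigma$. Fix one such set $X_\sigma$ for each blocked record. None of these notions depends on $V$.

Call $V$ *good* if $|V\cap X_\sigma|\le q^4$ for every blocked $\sigma$.

**Lemma III.4.** *The set $V$ is good with probability $1-o(1)$.*

*Proof.* A record has at most $2q+1$ entries, each with at most $N(q^3+1)^t2^{q^3}$ possibilities. So there are at most $2^{3q^4}$ records. For $s=\lceil q^4\rceil$,
$$\Pr[|V\cap X_\sigma|\ge s]\le\binom ns\Big(\frac{n^2}{N}\Big)^s\le\frac1{s!}=o\big(2^{-3q^4}\big).$$
A union bound completes the proof. ∎

Fix a good $V$. Let $\mathcal G$ be the set of typical graphs on $V$ for which both alternatives of Theorem III.1 fail. By Fact 1 and Lemma III.4, it suffices to show that $\mu(\mathcal G)<2^{-n}$. For the rest of the section we assume that $\mu(\mathcal G)\ge2^{-n}$, and we derive a contradiction.

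### C. The edges that the broadcasts pin down

The *transcript* of an execution lists every agent's broadcasts in rounds $1,\dots,T$.

**Lemma III.5.** *There is a nonempty family $\mathcal A\subseteq\mathcal G$ whose members all have the same transcript $\Pi$ and the same set $V_{\rm dec}$ of agents that decide by round $T$. There are also a connected graph $C$ on $V$, a set of* free *pairs that are not edges of $C$, and a set $U\subseteq V$, such that the following hold for $\nu=\mu(\cdot\mid\mathcal A)$.*

*(a) Every $G\in\mathcal A$ consists of $C$ and some free pairs. The graph $C$ has $O(n\beta)$ edges.*

*(b) Under $\nu$, the set of free pairs present in $G$ is $2p$-spread, and each free pair is present with probability at least $p$.*

*(c) Both ends of every free pair lie in $U$, and $|V\setminus U|=O(n/q)$.*

*(d) If $u\in U$, then $|B_C(u,r)|\le\Lambda^{r+1}$ for $0\le r\le J$. Moreover, $u$ and each of its neighbors in $C$ broadcast at most $q^3$ bits in $\Pi$.*

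*Proof.* Choose a spanning tree of each graph in $\mathcal G$. Classify the graphs by transcript, set of deciding agents and chosen tree. There are at most
$$(n\beta+1)^{nT}\,2^{n\beta T}\,2^n\,n^n=2^{O(n\beta)}$$
classes. So some class $\mathcal A_0$ has $\mu(\mathcal A_0)\ge2^{-O(n\beta)}$.

We now fix pairs of nodes as present or absent, starting with the edges of the common tree, which we fix as present. At any stage:

- the pairs not yet fixed are free;
- $C$ consists of the pairs fixed as present;
- $\mathcal A$ consists of the members of $\mathcal A_0$ that agree with all fixed values, and $\nu=\mu(\cdot\mid\mathcal A)$;
- the *density* is $\mu(\mathcal A_0\mid\text{fixed values})$.

Call a node *loud* if it broadcasts more than $q^3$ bits in $\Pi$. Call $u$ *exceptional* if it is loud, or is adjacent in $C$ to a loud node, or has $|B_C(u,r)|>\Lambda^{r+1}$ for some $1\le r\le J$. An exceptional node stays exceptional as $C$ grows.

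Apply the following operations as long as one is possible.

1. If a nonempty set $R$ of free pairs has $\nu(R\subseteq G)>(2p)^{|R|}$, fix all of $R$ as present.
2. If a free pair $e$ has $\nu(e\in G)<p$, fix it as absent.
3. If a free pair $e$ has an exceptional end and $\nu(e\in G)\ge p$, fix it as present.

These operations multiply the density by
$$\frac{\nu(R\subseteq G)}{p^{|R|}}>2^{|R|},\qquad \frac{1-\nu(e\in G)}{1-p}>1,\qquad \frac{\nu(e\in G)}p\ge1,$$
respectively. So $\mathcal A$ stays nonempty, and $C$ is always contained in a typical graph. The density starts at $2^{-O(n\beta)}$ or more and never exceeds 1. Hence operation 1 adds $O(n\beta)$ edges in total.

We show by induction that $C$ always has $O(n\beta)$ edges. Suppose that $C$ has at most $n\beta\ln n$ edges before some operation. There are at most $Tn\beta/q^3\le n/q^2$ loud nodes. By the degree bound and Lemma III.3, at most $(J+3)n/q$ nodes are exceptional. Every edge added by operation 3, up to and including the present step, touches one of them. So there are at most $2(J+3)n$ such edges. After the step, $C$ has at most $n+O(n\beta)+2(J+3)n=O(n\beta)$ edges, which is again less than $n\beta\ln n$.

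Each operation fixes a pair, so the process ends. Let $U$ be the set of nodes that are then not exceptional. Properties (a)–(d) follow from the bounds above and from the fact that no operation applies. ∎

Property (b) has a consequence that we use twice.

**(b′)** *If $\nu$ is conditioned on the presence of one free pair, the set of other free pairs present is $4p$-spread.*

Indeed, $(2p)^{|R|+1}/p\le(4p)^{|R|}$ for nonempty $R$.

### D. Rewiring one agent

For $w\in U$, let $F_w$ be the set of nodes $u$ such that the pair $uw$ is free. Call $S\subseteq F_w$ *valid* if $\mathcal N_C(w)\cup S=\mathcal N_G(w)$ for some $G\in\mathcal A$. An agent with such a neighborhood follows $\Pi$ for as long as its neighbors do. Different agents may rely on different graphs $G$.

Let $P\subseteq F_w$. Call $O\subseteq F_w$ *$P$-open* if for every $I\subseteq O$ there is an $R\subseteq P$ such that $I\cup R$ is valid. Informally, $w$ can offer a link to every member of $O$. Whichever offers are taken up, it can complete its neighborhood from the pool $P$. Openness is preserved when $O$ shrinks or $P$ grows.

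Put
$$\rho_0=\lambda^2p,\qquad M=\lambda^5,\qquad\rho=1-(1-\rho_0)^M,$$
so that $p\le\rho\le\lambda^7p$.

**Lemma III.6 (Large open sets).** *Let $w\in U$, and let $X,P$ be independent $\rho_0$-random subsets of $F_w$. Then $\emptyset$ is $P$-open with probability at least $0.9$. For every $Y\subseteq F_w$,*
$$\mathbb E\,\max\{|O|:O\subseteq X\cap Y,\ O\text{ is $P$-open or empty}\}\ge\frac{p|Y|}{3\lambda}.$$

*Proof.* Let $S=\mathcal N_G(w)\cap F_w$ for $G\sim\nu$. Its possible values are the valid sets. By (b) and Fact 2, $P$ contains a valid set with probability at least $0.9$. This is the first claim. Using (b′) as well, each fixed singleton in $F_w$ is $P$-open with probability at least $0.8$.

Put $m=p|Y|$. If $m\le\lambda$, then $X$ meets $Y$ with probability at least $1-e^{-m/\lambda}\ge m/(2\lambda)$. Singletons then give an expectation of at least $0.4m/\lambda$.

Now let $m>\lambda$. By (b), the variable $Z=|S\cap Y|$ has $\mathbb EZ\ge m$ and $\mathbb EZ^2\le2m+4m^2\le5m^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge m/2]\ge1/20$. Conditioned on this event, $S$ is $40p$-spread. By Fact 2, with probability at least $0.9$, a $(\lambda p/2)$-random set contains a valid set with at least $m/2$ elements in $Y$.

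Let $W$ be a $\lambda p$-random subset of $F_w$. Call $W$ *rich* if its valid subsets have at least $2^{m/2-1}$ distinct intersections with $Y$. Let $W'$ be a $\frac12$-random subset of $W$. If $W$ is not rich, a union bound shows that $W'$ contains such an intersection of size at least $m/2$ with probability at most $1/2$. But $W'$ is $(\lambda p/2)$-random. By the previous paragraph, $W$ is therefore rich with probability at least $0.8$.

By Fact 3, the valid subsets of a rich $W$ shatter some $O(W)\subseteq W\cap Y$ with
$$|O(W)|\ge\frac{m/2-1}{\log_2n}\ge\frac m\lambda .$$
The set $O(W)$ is $(W\setminus O(W))$-open.

Regard the pair $(O(W),\,W\setminus O(W))$ as one subset of two disjoint copies of $F_w$. Conditioned on richness, $W$ is $2\lambda p$-spread, and hence so is this subset. By Fact 2, with probability at least $0.9$ there is a rich $W$ with $O(W)\subseteq X$ and $W\setminus O(W)\subseteq P$. Then $O(W)$ is $P$-open. The expectation is thus at least $0.9m/\lambda$. ∎

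We next make the offers fair to every potential neighbor. For $L\subseteq V$, let $\chi_w(L,P)$ be the least $\chi\ge1$ with the following property: some distribution on $P$-open subsets of $L\cap F_w$ includes each element of $L\cap F_w$ with probability at least $1/\chi$. If there is no such $\chi$, put $\chi_w(L,P)=\infty$.

This quantity does not increase when $L$ shrinks or $P$ grows. Mixing two distributions gives
$$\chi_w(L\cup L',P)\le\chi_w(L,P)+\chi_w(L',P). \tag{2}$$

**Lemma III.7 (Fair offers).** *Let $w\in U$, and let $X,P$ be independent $\rho$-random subsets of $F_w$. Then $\chi_w(X,P)\le2M^2$ with probability at least $1-n^{-10}$.*

*Proof.* If $F_w=\emptyset$, the empty set is valid and there is nothing to prove. Otherwise, let $X_1,P_1$ be independent $\rho_0$-random subsets of $F_w$. A *rule* maps each value of $(X_1,P_1)$ to a subset of $X_1$ that is $P_1$-open or empty.

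Consider any weights $y_1\ge y_2\ge\dots\ge0$ on $F_w$ with sum 1. Some $i$ has $iy_i\ge1/(1+\ln n)$. Apply Lemma III.6 to the set $Y$ of the $i$ heaviest elements. It gives a rule whose output has expected weight at least $y_i\,pi/(3\lambda)\ge p/\lambda^2$.

By the minimax theorem, there is a random rule $\mathcal O_1$, independent of $(X_1,P_1)$, with $\Pr[u\in\mathcal O_1(X_1,P_1)]\ge p/\lambda^2$ for every $u\in F_w$. Conditioning on $u\in X_1$ gives
$$\Pr\big[u\in\mathcal O_1(X_1\cup\{u\},P_1)\big]\ge\lambda^{-4}.$$

Take $M$ independent copies $(X_i,P_i,\mathcal O_i)$, and realize $X=\bigcup_iX_i$ and $P=\bigcup_iP_i$. Let $E_{i,u}$ be the event that $u\in\mathcal O_i(X_i\cup\{u\},P_i)$. For fixed $u$, the probability that no $E_{i,u}$ occurs is at most $e^{-\lambda}$. By Markov's inequality, with probability at least $1-2ne^{-\lambda}$ the pair $(X,P)$ satisfies
$$\Pr\Big[\bigcup_iE_{i,u}\;\Big|\;X,P\Big]\ge\frac12\quad\text{for all }u\in F_w .$$
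Also, $\emptyset$ is $P$-open except with probability $10^{-M}$. The two failure probabilities sum to less than $n^{-10}$.

Condition on a pair $(X,P)$ with both properties, and let $u\in X$. By symmetry, $E_{1,u}$ has probability at least $1/(2M)$, and $u\in X_1$ has probability at least $1/M$. These two events are conditionally independent. The reason is that the conditioning acts separately on each coordinate of $X$ and of $P$, and $E_{1,u}$ does not depend on which sets $X_i$ contain $u$.

Thus $\mathcal O_1(X_1,P_1)$ is a random $P$-open subset of $X$ that includes each $u\in X$ with probability at least $1/(2M^2)$. ∎

### E. Rewiring the network

**Lemma III.8.** *There are sets $L_0\subseteq\dots\subseteq L_J\subseteq V$ with $|L_J|=o(n)$, a node $v\in L_0\cap V_{\rm dec}$, and a graph $G_1\supseteq C$ on $V$, with the following properties.*

*(i) For $j<J$, all $G_1$-neighbors of nodes in $L_j$ lie in $L_{j+1}$.*

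*(ii) If $w\in L_J$ or $w\notin U$, then $\mathcal N_{G_1}(w)=\mathcal N_G(w)$ for some $G\in\mathcal A$.*

*(iii) If $w\in U\setminus L_J$, then $\mathcal N_{G_1}(w)=\mathcal N_C(w)\cup I_w$ with $I_w\subseteq F_w$ and $|I_w|\le1$.*

*Proof.* We choose the layers at random, make offers from the outermost layer inward, and then take up offers from the innermost layer outward.

*Step 1: the layers.* Put $\Gamma=8\lambda M^2\Lambda$. For $0\le j\le J$, let $Q_j$ be a union of $\Gamma^j$ $\rho$-random subsets of $U$, all these subsets being independent. Define
$$L_{-1}=\emptyset,\qquad L_j=\bigcup_{i\le j}B_C(Q_i,j-i).$$
By (d),
$$\mathbb E|L_J|\le\sum_{i\le J}n\rho\Gamma^i\Lambda^{J-i+1}\le2n\rho\Lambda\Gamma^J.$$
By (1),
$$\lambda\rho\cdot n\rho\Lambda\Gamma^J=q^{\,2-k+(J+1)(1+\eta)/2+o(1)}=o(1). \tag{3}$$
So $\lambda\rho|L_J|\le1$ with probability $1-o(1)$, and in that case $|L_J|=o(n)$.

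Equation (3) also gives $\rho\Gamma^J\le1$. Hence $Q_j$ contains each node of $U$ independently, with a common probability of at least $\rho\Gamma^j/2$.

Finally, $|V_{\rm dec}|\ge n/\sqrt q$, so $|V_{\rm dec}\cap U|\ge n/(2\sqrt q)$ by (c). With probability $1-o(1)$, the set $Q_0=L_0$ therefore contains some $v\in V_{\rm dec}$.

*Step 2: random pools suffice.* Put $c_{-1}=1$, and $c_j=4M^2\Lambda\Gamma^j$ for $j\ge0$. Call $P\subseteq F_w$ *$j$-sufficient* for $w$ if $\chi_w(L_{j-1},P)\le c_{j-1}$.

For $0\le r\le J$, form the bipartite graph between two copies of $U$ that joins nodes at $C$-distance at most $r$. By (d), its degrees are at most $\Lambda^{r+1}$. By König's edge-coloring theorem, it is a union of $\Lambda^{r+1}$ matchings, and each of these extends to a permutation of $U$. So for every $X\subseteq U$, the set $B_C(X,r)\cap U$ is covered by the images of $X$ under $\Lambda^{r+1}$ fixed permutations.

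A fixed permutation maps a $\rho$-random set to a $\rho$-random set. For $1\le j\le J$, the set $L_{j-1}\cap U$ is therefore covered by at most
$$\sum_{i\le j-1}\Gamma^i\Lambda^{j-i}\le2\Lambda\Gamma^{j-1}\le n$$
sets, each of which is $\rho$-random. They need not be independent of one another.

Let $P$ be a $\rho$-random subset of $F_w$, independent of all the $Q_i$. By Lemma III.7, a union bound and (2), $P$ is $j$-sufficient for $w$ except with probability $n^{-9}$. The same holds for $j=0$, where sufficiency only asks that $\emptyset$ be $P$-open.

Let $\mathcal E_j$ be the following event, which is determined by $Q_0,\dots,Q_j$:

- $\lambda\rho|L_j|\le1$; and
- for every $w\in U$, a fresh $\rho$-random subset of $F_w$ is $j$-sufficient with probability at least $3/4$.

By Step 1 and Markov's inequality, all of $\mathcal E_0,\dots,\mathcal E_J$ hold with probability $1-o(1)$.

*Step 3: the offers.* Let $U_j=U\cap(L_j\setminus L_{j-1})$ for $0\le j\le J$, and let $U_{J+1}=U\setminus L_J$.

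Each $w\in U_{J+1}$ independently picks a uniform $u\in L_J$ and sets $O_w=\{u\}\cap F_w$. If $L_J$ is empty, it sets $O_w=\emptyset$.

Then, for $j=J,J-1,\dots,0$, each $w\in U_j$ forms its pool
$$P_w=\{w'\in U_{j+1}:w\in O_{w'}\}\subseteq F_w .$$
If $j=0$ or $w\notin Q_j$, it sets $O_w=\emptyset$. Otherwise it draws, with fresh randomness, a set $O_w\subseteq L_{j-1}\cap F_w$ that includes each element with probability *exactly* $1/c_{j-1}$:

- If $P_w$ is $j$-sufficient, it uses a distribution on $P_w$-open sets. Exact probabilities are obtained by discarding elements at random.
- If not, it includes the elements independently.

*Step 4: all pools suffice.* Let $j<J$ and $w\in U_j$. Condition on all the $Q_i$ and on the offers made in the layers beyond $j+1$. The nodes of $(Q_{j+1}\setminus L_j)\cap F_w$ then enter $P_w$ independently, each with probability exactly $1/c_j$. No other node enters.

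It follows that, given only $Q_0,\dots,Q_j$, the pool $P_w$ is an $s$-random subset of $F_w\setminus L_j$ with
$$s\ge\frac{\rho\Gamma^{j+1}}{2c_j}=\lambda\rho .$$
For $j=J$ the same holds with $s=1/|L_J|$, which is at least $\lambda\rho$ on $\mathcal E_J$.

On $\mathcal E_j$, a $\rho$-random subset of $F_w$ is $j$-sufficient and avoids $L_j$ with probability at least $3/4-\rho|L_j|\ge1/2$. So a $\rho$-random subset of $F_w\setminus L_j$ is $j$-sufficient with probability at least $1/2$. The pool $P_w$ stochastically contains $\lambda$ independent such subsets. It therefore fails to be $j$-sufficient with probability at most $2^{-\lambda}=o(1/n)$.

By a union bound, we can fix an outcome in which the conclusions of Step 1 hold and every pool is sufficient. Then $O_w$ is $P_w$-open for every $w\in U\cap L_J$.

*Step 5: taking up offers.* For $j=0,1,\dots,J$ and $w\in U_j$, we choose a set $R_w\subseteq P_w$ as follows. Let $I_w=\{u\in U_{j-1}:w\in R_u\}$, which is empty for $j=0$. If $u\in I_w$, then $w\in P_u$, so $u\in O_w$. Thus $I_w\subseteq O_w$. By openness, we can choose $R_w\subseteq P_w$ such that $I_w\cup R_w$ is valid.

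Define $I_w$ for $w\in U_{J+1}$ in the same way. It lies in $O_w$, so it has at most one element.

Let $G_1$ consist of $C$ and the edges from each $w$ to $R_w$. The new edges join consecutive layers, and $B_C(L_j,1)\subseteq L_{j+1}$ for $j<J$. This gives (i). Property (ii) holds on $U\cap L_J$ by validity. It holds outside $U$ because those nodes lie in no free pair. Property (iii) was just shown. ∎

### F. Hiding new agents

The agents of $U\setminus L_J$ may still be missing neighbors. We supply these with stubs.

**Lemma III.9.** *Let $w\in U$ and $K=\mathcal N_C(w)\cup I$, where $I\subseteq F_w$ and $|I|\le1$. Then $w$, $K$ and their first $t$ broadcasts in $\Pi$ form a record that is not blocked.*

*Proof.* By (b), $K\subseteq\mathcal N_G(w)$ for some typical $G$, so $|K|\le2q$. By (c) and (d), each agent involved broadcasts at most $q^3$ bits. So the data form a record $\sigma$.

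Suppose that $\sigma$ is blocked. Put $Z=\big((X_\sigma\cap V)\cup K\big)\setminus\{w\}$. Since $V$ is good, $|Z|\le2q^4$. Draw $G$ from $\nu$ conditioned on $I\subseteq\mathcal N_G(w)$, and put $R=\mathcal N_G(w)\setminus K$.

We count the simple paths $z_0,\dots,z_r,w$ in $G$ with $z_0\in Z$, $z_r\in R$ and $0\le r\le t$. Give weight 1 to the edges of $C$, weight $4p$ to the free pairs, and weight 0 to all other pairs. No such path uses the pair on which we conditioned. By (b′), its probability is at most the product of its weights.

The weights at any node sum to at most $2q+4pn=6q$, and the last edge of each path is free. So the expected number of paths is at most
$$|Z|\sum_{r=0}^t(6q)^r\,4p=O(q^{5+t-k})=O(1/q).$$
Fix a graph $G\in\mathcal A$ with $K\subseteq\mathcal N_G(w)$ and with no such path.

Define the *depth* of a node to be its distance from $R$ in $G-w$. Let $H$ be the subgraph of $G$ induced by $w$ and the nodes of depth at most $t$. Then $H$ is connected and avoids $Z$. The neighbors of $w$ in $H$ are exactly $R$. Every node of depth less than $t$ has the same neighbors in $H$ as in $G$.

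Consider the run described in (S1). By induction on $s=1,\dots,t$, agent $w$ and all agents of depth at most $t-s$ follow $\Pi$ through round $s$. Indeed, they have the same neighbors as in $G$, and those neighbors follow $\Pi$ through round $s-1$. This proves (S1).

If $|K|<q/2$, then $R\ne\emptyset$ by the minimum degree. The graph $G-w$ is connected, and only $O(q^{t+1})=o(n)$ nodes have depth at most $t$. So some node has depth exactly $t$. Its distance from $w$ in $H$ is $t+1$, which proves (S2).

Thus $H$ is a stub for $\sigma$, and $H-w$ avoids $X_\sigma$. This contradicts the choice of $X_\sigma$. ∎

### G. Proof of Theorem III.1

Take $G_1$, the sets $L_j$ and the node $v$ from Lemma III.8. For each $w\in U\setminus L_J$ in turn, apply Lemma III.9 with $K=\mathcal N_{G_1}(w)$. Attach at $w$ a stub whose other UIDs have not yet been used, either in $V$ or in an earlier stub. This is possible because the record is not blocked and at most $n+n(n-1)=n^2$ UIDs are ever used.

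Call the result $G^*$. It is connected, since $C$ and the stubs are connected. It has between $n$ and $n^2$ nodes, so it is a legal network for the same $N$. Run the algorithm on $G^*$.

*Every agent of $V$ follows $\Pi$ through round $t$.* We argue by induction on the round. An agent covered by (ii) has the same neighbors as in some $G\in\mathcal A$ and has received the same strings. It therefore sends the same string. For an agent of $U\setminus L_J$, the run on its stub has so far been the run in (S1), so it too sends the string prescribed by $\Pi$.

*For $1\le j\le J$, every agent of $L_j$ follows $\Pi$ through round $t+1+J-j$.* For $j=J$, this follows from (ii) and the previous paragraph. For smaller $j$, it follows from (i), (ii) and the statement for $j+1$.

In particular, the neighbors of $v$ lie in $L_1$ and follow $\Pi$ through round $t+J=T$. By (ii), the view of $v$ through round $T$ is its view in some $G\in\mathcal A$. Since $v\in V_{\rm dec}$, it decides by round $T$ in $G^*$.

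On the other hand, $|U\setminus L_J|=(1-o(1))n$, and $C$ has $O(n\beta)=o(nq)$ edges. By (iii), some $w\in U\setminus L_J$ has fewer than $q/2$ neighbors in $G_1$. By (S2), its stub contains a node at distance greater than $t$ from $w$. By (i), $w$ is at distance greater than $J$ from $v$. Each stub is attached at a single node, so these distances add.

Hence $G^*$ has a node at distance greater than $T$ from $v$. This contradicts Lemma II.1. Therefore $\mu(\mathcal G)<2^{-n}$, and the theorem follows. ∎

## IV. Tightness of the lower bound and complexity of common consensus algorithms

The algorithms of this section are classical [2]–[4]. We include proofs in order to fix the constants.

### A. Complexity of common consensus algorithms

**Lemma IV.1 (Flooding).** *Every consensus function can be computed deterministically within $D+1$ rounds with bandwidth $O(n^2(\log n+b))$.*

*Proof.* Each agent rebroadcasts every pair (UID, value) that is new to it. After round $r$, it knows exactly the pairs within distance $r$. It decides after the first round that brings nothing new. ∎

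The procedure $\mathrm{Echo}(Z,\ell)$ starts from a nonempty set $Z$ of *roots* with distinct priorities. Every agent keeps the $\ell$ best roots it has heard of, counting itself if it is a root, and ignores all others. For each root $z$ that it keeps, it acts as follows.

1. In the round after it first hears of $z$, it broadcasts a *join* message. This message names $z$, the priority of $z$, and as parent one neighbor from which it first heard of $z$. The root joins in round 1 with no parent.
2. It waits for a join for $z$ from every neighbor, and for a *report* from every neighbor that named it as parent. It then broadcasts its own report, which combines its value with those reports under $*$.
3. The report of a root is the *answer*. An agent that learns an answer decides and rebroadcasts it.

An agent may halt after rebroadcasting an answer, because the answer travels at least as fast as any effect of its silence.

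**Lemma IV.2 (Echo).** *Let $f$ be hierarchically computable. Then $\mathrm{Echo}(Z,\ell)$ never produces a wrong decision and has bandwidth $O(n\ell(\log n+b))$. If $z$ is one of the $\ell$ best roots, each agent $v$ decides by round $2D+2+\operatorname{dist}(z,v)$.*

*Proof.* An agent reports only after it has heard the joins of all its neighbors and the reports of all its children. Suppose that a root reports. By induction along parent pointers, every agent that joined this root has reported. The set of these agents is therefore closed under taking neighbors, so it is the whole network. The parent pointers form a spanning tree, and each value is combined exactly once.

Each agent sends $O(\ell)$ messages of $O(\log n+b)$ bits per round, which gives the bandwidth bound.

A root $z$ among the $\ell$ best is never ignored. An agent at distance $i$ from $z$ joins in round $i+1$, and hears the joins of all its neighbors by round $i+2$. By downward induction on $i$, it reports by round $2D+3-i$. So $z$ knows the answer by the end of round $2D+2$. The answer then travels one hop per round. ∎

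### B. Tightness of the lower bound

**Proposition IV.3.** *Let $f$ be a hierarchically computable consensus function with $b=O(\log n)$. There is a constant $c_0$ such that the following holds for every fixed $D\ge8$ and all large $n$. For any bandwidth limit between $c_0n\log n$ and $n^{1+1/(D-1)^2}$, the optimal worst-case time of a zero-error algorithm on $n$-node networks of diameter $D$ lies between $3D-15$ and $3D+2$.*

*Proof.* The lower bound is Corollary III.2. For the upper bound, run Echo with $\ell=1$, with every agent as a root and the UIDs as priorities. ∎

## V. A tunable algorithm

By Lemma IV.2, an agent saves time if a surviving root is noticeably closer to it than $D$. Small sets that come this close to every node also appear in diameter approximation [21], [22]. Here the roots must be found in less time than they save, and without knowing $D$. We select them with lists of smallest random ranks, in the spirit of [23].

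The tuning parameter is an integer $h\ge1$. Put $a=N^{1/h}$ and $\kappa=\lceil4a\ln N\rceil$. Each agent draws a *rank* and a *priority*, independently and uniformly from $[0,1]$. The agents run the following two phases for every power of two $r$ with $2\le r\le2N$, all in parallel.

- **Phase 1.** For $r$ rounds, each agent broadcasts the $\kappa$ smallest ranks it knows. Agent $u$ then knows the $\kappa$ smallest ranks in $B_G(u,r)$. It joins the set $Z_r$ if its own rank is among them.
- **Phase 2.** The agents run $\mathrm{Echo}(Z_r,\kappa^2)$, using the priorities.

Ranks and priorities are truncated to $\lceil4\log_2N\rceil$ bits, with ties broken by UID. This changes no comparison, except with probability $O(N^{-2})$.

**Theorem V.1.** *For hierarchically computable $f$, the tunable algorithm is zero-error and has bandwidth $O(n^{1+6/h}(\log n+b)\log^3n)$. On every network, with probability $1-O(1/n)$, all agents decide within $(3-\varepsilon)D+6$ rounds, where $\varepsilon=(24h)^{-h}$.*

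*Proof.* Correctness and bandwidth follow from Lemma IV.2, since there are $O(\log N)$ values of $r$ and $N\le n^3$.

The agent of smallest rank lies in every $Z_r$. The instance $r=2$ therefore always finishes by round $3D+4$. This is enough if $\varepsilon D<2$. From now on, assume that $\varepsilon D\ge2$.

*Every agent is near $Z_r$.* Suppose that $u\notin Z_r$. Then at least $\kappa$ agents of $B_G(u,r)$ have a smaller rank than $u$. Given the rank of $u$ and the set of these agents, their ranks are independent and uniform below that of $u$. So one of them has rank at most $1/a$ times that of $u$, except with probability $(1-1/a)^\kappa\le N^{-4}$.

With probability $1-O(1/N)$, this holds for all $u$ and $r$, and all ranks exceed $N^{-2}=a^{-2h}$. Repeatedly moving to such an agent must then reach $Z_r$ within $2h$ moves. So every agent is within distance $2hr$ of $Z_r$.

*The set $Z_r$ is small.* Let $\operatorname{cov}(s)$ be the least number of balls of radius $s$ that cover the network. A ball of radius $r/2$ contains at most $\kappa$ members of $Z_r$, because the member of largest rank is within distance $r$ of all the others. Hence $|Z_r|\le\kappa\operatorname{cov}(r/2)$.

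*Some scale is good.* Choose powers of two $A$ and $r_0$ with
$$8h+4\le A\le24h,\qquad \frac D{4h+4}<r_0\le\frac D{2h+2}.$$
For $0\le j<h$, the number $r_j=r_0/A^j$ is a power of two with $r_j\ge\varepsilon D\ge2$. The product of the $h$ ratios $\operatorname{cov}(r_j/2)/\operatorname{cov}(Ar_j/2)$ telescopes and is at most $N$. So some $r=r_j$ satisfies $\operatorname{cov}(r/2)\le a\operatorname{cov}(Ar/2)$. Fix this $r$.

*Many roots are close to any given agent $v$.* Let $Z_v'$ be the set of members of $Z_r$ within distance $D-2r$ of $v$. From any agent, walk $(2h+2)r$ steps along a shortest path toward $v$, stopping early if $v$ is reached. The endpoint is within distance $D-(2h+2)r$ of $v$. It is also within distance $2hr$ of some member of $Z_r$, and that member lies in $Z'_v$.

So the balls of radius $(4h+2)r\le Ar/2$ around $Z'_v$ cover the network. It follows that
$$|Z'_v|\ge\operatorname{cov}(Ar/2)\ge\frac{|Z_r|}{\kappa a}.$$

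The priorities are independent of the ranks. The $\kappa^2$ best roots therefore miss $Z'_v$ with probability at most $e^{-\kappa/a}\le N^{-4}$. By a union bound and Lemma IV.2, every agent decides by round
$$r+2D+2+(D-2r)\le(3-\varepsilon)D+2. \qquad∎$$

**Corollary V.2 (Bandwidth needed to beat the factor 3).** *Let $f$ be a hierarchically computable consensus function with $b=O(\log n)$.*

1. *For every $\delta>0$ there are an $\varepsilon>0$ and a zero-error algorithm with bandwidth $O(n^{1+\delta})$ that finishes within $(3-\varepsilon)D+6$ rounds with probability $1-O(1/n)$.*
2. *Let $0<\varepsilon\le2$ and $c\ge0$ be constants. Suppose that a zero-error algorithm finishes within $(3-\varepsilon)D+c$ rounds with probability at least $1/2$ on every network. Then its bandwidth exceeds $n^{1+\varepsilon^2/(c+16)^2}$ for all large $n$.*

*Proof.* For part 1, take $h>6/\delta$ in Theorem V.1. For part 2, apply Corollary III.2 with $D=\lceil(c+16)/\varepsilon\rceil$. This choice gives $D\ge8$, $(3-\varepsilon)D+c\le3D-16$ and $D-1<(c+16)/\varepsilon$. ∎

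## VI. Conclusions

The trade-off between time and bandwidth studied in [1] is inherent for zero-error consensus on networks of unknown size. For hierarchically computable functions of short values and each fixed diameter, near-linear bandwidth makes the optimal time $3D\pm O(1)$, which the echo algorithm attains. Time $(3-\varepsilon)D+O(1)$ for some $\varepsilon>0$ is possible with any polynomial surplus of bandwidth, and impossible with bandwidth $n^{1+o(1)}$.

The analysis has four limitations, each of which suggests further work.

First, the lower bound is about being certain that no agent has been missed. It does not cover algorithms that may err with small probability, or agents that know $n$ or $D$. For example, a maximum can be computed in $D$ rounds with short messages when $D$ is known.

Second, the diameter is fixed while $n$ grows. We do not exclude a running time such as $(3-\varepsilon)D+O(\log n)$ at near-linear bandwidth.

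Third, the exponent is not determined. For time $(3-\varepsilon)D+6$ and small $\varepsilon$, the optimal bandwidth exponent exceeds 1 by an amount between $\Omega(\varepsilon^2)$ and $O(\log\log(1/\varepsilon)/\log(1/\varepsilon))$.

Finally, the tunable algorithm is synchronous and randomized. We do not know whether a deterministic algorithm can match it.

## References

[1] F. Rossi and M. Pavone, "Distributed consensus with mixed time/communication bandwidth performance metrics," arXiv:1410.0956, 2014.

[2] E. J. H. Chang, "Echo algorithms: Depth parallel operations on general graphs," *IEEE Trans. Software Engineering*, 1982.

[3] A. Segall, "Distributed network protocols," *IEEE Trans. Information Theory*, 1983.

[4] D. Peleg, "Time-optimal leader election in general networks," *J. Parallel and Distributed Computing*, 1990.

[5] S. Kutten, G. Pandurangan, D. Peleg, P. Robinson and A. Trehan, "On the complexity of universal leader election," *J. ACM*, 2015.

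[6] A. Casteigts, Y. Métivier, J. M. Robson and A. Zemmari, "Deterministic leader election takes $\Theta(D+\log n)$ bit rounds," arXiv:1605.01903.

[7] F. Kuhn and R. Oshman, "The complexity of data aggregation in directed networks," *DISC*, 2011.

[8] J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, 2014.

[9] A. Abboud, K. Censor-Hillel and S. Khoury, "Near-linear lower bounds for distributed distance computations, even in sparse networks," *DISC*, 2016.

[10] O. Grossman, S. Khoury and A. Paz, "Improved hardness of approximation of diameter in the CONGEST model," *DISC*, 2020.

[11] P. Robinson and M. M. Tan, "Deterministic lower bounds for $k$-edge connectivity in the distributed sketching model," arXiv:2507.11257, 2025.

[12] P. Robinson and M. M. Tan, "Polynomial lower bounds for distributed graph sketching with tiny error: Connectivity and spanning tree construction," arXiv:2609.05795, 2026.

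[13] M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas," *SIAM J. Computing*, 2016.

[14] R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics*, 2021.

[15] K. Frankston, J. Kahn, B. Narayanan and J. Park, "Thresholds versus fractional expectation-thresholds," *Annals of Mathematics*, 2021; arXiv:1910.13433.

[16] D. Angluin, "Local and global properties in networks of processors," *STOC*, 1980.

[17] B. Bollobás, *Random Graphs*, 2nd ed., Cambridge University Press, 2001, Chapters 3, 7 and 10.

[18] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Annals of Statistics*, 2015.

[19] N. Sauer, "On the density of families of sets," *J. Combinatorial Theory, Series A*, 1972.

[20] B. Bollobás and V. Nikiforov, "Hermitian matrices and graphs: Singular values and discrepancy," *Discrete Mathematics*, 2004.

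[21] M. Cairo, R. Grossi and R. Rizzi, "New bounds for approximating extremal distances in undirected graphs," *SODA*, 2016.

[22] B. Ancona, K. Censor-Hillel, M. Dalirrooyfard, Y. Efron and V. Vassilevska Williams, "Distributed distance approximation," arXiv:2011.05066, 2020.

[23] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Computer and System Sciences*, 1997.
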